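# Maass cusp forms in the prefix lengths of a continued fraction

Claude

*Autonomous unpublished manuscript*

*Let $\hat L^N$ be the average length of the shortest distinguishing prefixes at the first $N$ positions of the continued fraction of a random number, drawn from Gauss or Lebesgue measure. Quas proposed estimating the entropy $h$ from the linear law $\hat L^N\approx(\log N)/h+C$. We show that the expectation of $\hat L^N$ departs from this law by an oscillating term of exact order $N^{-1/2}$. The frequencies of the oscillation are spectral parameters of even Maass cusp forms on the modular surface.*

*Key words and phrases:* entropy estimation, prefixes, continued fractions, Kloosterman sums, Maass forms.

**Introduction.** Given a sequence $X_0,X_1,\dots$ and $0\le i<N$, let $L_i^N$ be the length of the shortest word $X_i\cdots X_{i+k-1}$ which does not also begin at another of the positions $0,\dots,N-1$. Put $\hat L^N=N^{-1}\sum_{i<N}L_i^N$. Grassberger [8] proposed $(\log N)/\hat L^N$ as an estimator of entropy. Under a Doeblin condition, it was proved consistent by Kontoyiannis and Suhov [13] for finite alphabets, and by Quas [19] for countable alphabets with finite one-symbol entropy.

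Quas tested the estimator on continued fractions, whose entropy is $h=\pi^2/(6\log2)$. At $N=10^6$ it was wrong by about 15%. However, the graph of $\hat L^N$ against $\log N$ looked straight, and its slope, averaged over twenty trials, gave $h$ to within 0.04%. He conjectured that $\hat L^N-(\log N)/h$ converges almost surely. We ask a different question: *how straight is the graph which those averaged trials estimate, and what makes it bend?*

From now on $X_0,X_1,\dots$ are the partial quotients of $x\in(0,1)$, $T$ is the Gauss map, and $d\mu=dx/((1+x)\log2)$ is Gauss measure.

The answer involves an orthonormal basis of Hecke–Maass cusp forms for $SL_2(\mathbb Z)$,
$$u_j(x+iy)=\sqrt y\,\sum_{n\ne0}\rho_j(n)K_{it_j}(2\pi|n|y)e^{2\pi inx}.$$
The Laplace eigenvalue of $u_j$ is $\frac14+t_j^2$, with $t_j>1$, and its Hecke eigenvalues $\lambda_j(n)$ are real. We call $j$ even or odd according to the sign in $\rho_j(-n)=\pm\rho_j(n)$. Put $s_j=\frac12+it_j$ and $\alpha_j=|\rho_j(1)|^2/\cosh\pi t_j$. Let $\chi(s)=\zeta(s)/\zeta(1-s)$, and define
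$$f_m(s)=\int_1^2\xi^{-s}\cos(2\pi m\xi)\,d\xi,\qquad A_j=\sum_{m\ge1}\lambda_j(m)m^{-it_j}f_m(s_j),$$
$$c_j=-4\alpha_j(\log2)^{-s_j}\chi(2-2s_j)\Gamma(1-s_j)A_j^2,\qquad \Psi(u)=\operatorname{Re}\sum_{j\ \rm even}c_je^{it_ju}.$$

**Theorem 1.** *Let $x$ be distributed according to Gauss measure or Lebesgue measure. The series above converge absolutely, and there are constants $C$ and $c>0$, the same for both measures, such that*
$$\mathbf E\hat L^N=\frac{\log N}{h}+C+\frac{\Psi(\log N)}{\sqrt N}+O\!\left(\frac{e^{-c\log N/\log\log N}}{\sqrt N}\right).\tag1$$
*If $\zeta(s)$ has no zeros in $\operatorname{Re}s>\theta$, where $\frac12\le\theta<1$, then the remainder is $O(N^{-1+\theta/2+\varepsilon})$ for every $\varepsilon>0$. In particular, it is $O(N^{-3/4+\varepsilon})$ under the Riemann hypothesis.*

**Theorem 2.** *For every sufficiently large $H$ there is a $t$ with $|t-H|\le\sqrt H$ such that $\sum_{j\ {\rm even},\,t_j=t}c_j\neq0$. Consequently, for either measure, the sequence*
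$$\sqrt N\Big(\mathbf E\hat L^N-\frac{\log N}{h}-C\Big)$$
*is bounded, with positive upper limit and negative lower limit.*

The quantity $\hat L^N$ is the average depth of a suffix tree. For memoryless and Markov sources, Jacquet and Szpankowski [11] and Fayolle and Ward [5] compared its mean with the mean depth of a trie built from $N$ independent sequences. For tries built from the continued fractions of independent *uniform* numbers, Flajolet and Vallée [6] and Clément, Flajolet and Vallée [3] found that the oscillations are governed by the zeros of $\zeta$. For tries with other smooth initial densities, estimates of Dolgopyat type give a power saving with an unspecified exponent [1, 2, 20]. The theorems above treat the overlapping suffixes of a single expansion and determine the exponent. The leading oscillation they exhibit is absent for independent uniform numbers, and is larger in order than the one due to $\zeta$.

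It is known that Maass forms give singularities of the resolvent of the transfer operator of $T$ [4, 14, 15]; see also [3]. What has to be shown is that they survive in this statistic. Our arithmetic starting point is Heilbronn's correspondence between continued fractions and modular inverses [9], which Porter [18] combined with bounds for Kloosterman sums.

Theorem 1 is proved in Section 1 and Theorem 2 in Section 2. Section 3 applies them to the regression estimator, and Section 4 lists some open problems.

## 1. Proof of Theorem 1

Write $[w]$ for the cylinder of a finite word $w$, and $\mu(w)$ for its measure. Summing over all words, including the empty one, define for real $N>0$
$$\Phi(N)=\sum_w\mu(w)\big(1-e^{-N\mu(w)}\big),\qquad R(N)=N^2\Phi'(N)=\sum_wG(N\mu(w)),$$
where $G(u)=u^2e^{-u}$. Throughout, $M=N/\log2$.

Since $\sin2\pi m\xi$ vanishes at $\xi=1,2$, two integrations by parts give
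$$f_m(s)\ll(1+|s|)^2\,2^{\max(0,-\operatorname{Re}s)}m^{-2}\qquad(m\ge1).\tag2$$
We use the standard bounds
$$|\lambda_j(m)|\le d(m)\sqrt m,\qquad\sum_{t_j\le H}\alpha_j\ll H^2,\tag3$$
where $d$ is the divisor function. They give $A_j\ll t_j^2$, and hence $\sum|c_j|e^{t_j}<\infty$ by Stirling's formula. With $\sigma_z(m)=\sum_{d\mid m}d^z$, set
$$B(s)=\sum_{m\ge1}\sigma_{1-2s}(m)f_m(s),\qquad Z(s)=\frac{2\big(f_0(s)\zeta(2s-1)+2B(s)\big)^2}{\zeta(2s)\zeta(2s-1)}.$$
By (2), $B$ is holomorphic for $\operatorname{Re}s>0$, with polynomial growth on vertical strips.

The proof has three parts. Lemma 1 shows that $\mathbf E\hat L^N$ is close to $\Phi(N)$. Lemma 2 expresses $R(N)$ through Kloosterman sums. Lemma 3 evaluates these, with the result
$$R(N)=\frac Nh+4\operatorname{Re}\sum_{j\ \rm even}\alpha_j\chi(2-2s_j)A_j^2\,\Gamma(2-s_j)M^{s_j}+\frac1{2\pi i}\int_{(1/2)}Z(s)\Gamma(2-s)M^s\,ds+O(N^\varepsilon).\tag4$$

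We first deduce the theorem from these statements. By (4), $R(u)-u/h\ll u^{1/2}$, so for some constant $C$,
$$\Phi(N)=\frac{\log N}h+C-\int_N^\infty\Big(R(u)-\frac uh\Big)\frac{du}{u^2}.$$
This integration replaces $\Gamma(2-s)M^s$ by $-\Gamma(1-s)M^s/N$. With Lemma 1, we obtain (1) with the remainder
$$-\frac1{2\pi iN}\int_{(1/2)}Z(s)\Gamma(1-s)M^s\,ds+O(N^{-1+\varepsilon}).$$

In the strip $\frac14\le\operatorname{Re}s\le\frac12$, the function $1/\zeta(2s-1)$ is holomorphic and of polynomial growth, by the functional equation. The classical zero-free region [21] therefore lets us move the contour to $\operatorname{Re}s=\frac12-c'/\log(|t|+2)$, where $t=\operatorname{Im}s$. The integrand there is $O(N^{\operatorname{Re}s}e^{-|t|})$. Splitting at $|t|=\log N$ gives the remainder in (1).

If $\zeta$ has no zeros to the right of $\theta$, then $1/\zeta(2s)$ has polynomial growth in $\operatorname{Re}s\ge\theta/2+\varepsilon$. Moving the contour to this line gives the second assertion.

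**Lemma 1.** *For both measures, $\mathbf E\hat L^N=\Phi(N)+O(N^{-1}\log^8N)$.*

*Proof.* We use two classical facts [10, Chapter 1]. First, under Lebesgue measure, the conditional probability of any digit given the preceding digits is at most $\frac12$. Second, there is a $\kappa<1$ such that
$$\mu(A\cap T^{-k-n}A')=\mu(A)\mu(A')(1+O(\kappa^n)),\qquad{\rm Leb}(T^{-n}A')=\mu(A')(1+O(\kappa^n)),\tag5$$
whenever $n\ge0$, $A$ depends on the first $k$ digits, and $A'$ is a Borel set.

As in [19, Lemma 3], the first fact gives, for both measures,
$$\mathbf P\{\max_iL_i^N>k\}\le2N^22^{-k}.\tag6$$
It also gives $\mu(w)\le2^{1-|w|}$. Choose an integer $\ell\asymp\log N$ with $2^{-\ell},\kappa^\ell\le N^{-10}$.

Consider Gauss measure first. Let $P_i(w)$ be the probability that $w$ begins at $i$ and at no other position in $[0,N)$. Then $\mathbf EL_i^N=\sum_w(\mu(w)-P_i(w))$. Words longer than $\ell$ contribute $O(N^{-8})$ to this sum and to $\Phi(N)$. Writing $p=\mu(w)$, it is therefore enough to show that
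$$\sum_{1\le|w|\le\ell}|P_i(w)-pe^{-Np}|\ll\ell^8/N.\tag7$$
We use a version of the usual argument for exponential hitting times (compare [7]). Let $Q(n)$ be the probability that $w$ begins at none of $n$ given consecutive positions.

Suppose that $p>\ell^3/N$. Testing only positions $2\ell$ apart and using (5), we get $Q(n)\le(1-p/2)^{n/(2\ell)}$. One side of $i$ contains at least $N/3$ positions, so $P_i(w)\le e^{-\ell^2/12}$. The same bound holds for $pe^{-Np}$. There are at most $\ell N$ such words, so they contribute $O(1/N)$ to (7).

Now suppose that $p\le\ell^3/N$, and put
$$\delta=\ell p^2+pN^{-10}+\sum_{d=1}^{2\ell}\mu([w]\cap T^{-d}[w]).$$
The probability that $w$ begins at a given position, but at none of the $n_1$ preceding or $n_2$ following positions, is
$$pQ(n_1)Q(n_2)+O(\delta).\tag8$$
To see this, drop the conditions at distance at most $2\ell$ from the given position, at a cost of $O(\delta)$. The three remaining events factor by (5). Finally, changing $n$ by at most $2\ell$ changes $Q(n)$ by at most $2\ell p$.

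Taking $n_1=0$ in (8) gives $Q(n)-Q(n+1)=pQ(n)+O(\delta)$. Hence $Q(n)=(1-p)^n+O(n\delta)$. A second application of (8) gives
$$P_i(w)=pe^{-Np}+O(\ell^3\delta).$$

It remains to sum $\delta$ over these words. We have $\sum p^2\le\ell^4/N$, and each term of $\delta$ with $d\ge|w|$ is $O(p^2)$. If $d<|w|$, the intersection is empty unless $w$ has period $d$. In that case it equals $[vw]$, where $v$ consists of the first $d$ letters of $w$, so its measure is $O(\mu(v)\ell^3/N)$. For fixed $d$ and $|w|$, the word $v$ determines $w$, and $\sum_v\mu(v)=1$. Thus $\sum\delta\ll\ell^5/N$, which proves (7).

For Lebesgue measure, put $S(x)=N\hat L^N(x)$. Adding one sequence to a family changes at most one of the existing shortest prefixes. Indeed, the new sequence must begin with any prefix that it changes, and none of these prefixes extends another. The families defining $S(x)$ and $S(T^\ell x)$ each become the first $N+\ell$ suffixes of $x$ after $\ell$ additions. Hence
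$$|S(x)-S(T^\ell x)|\le4\ell\max_iL_i^{N+\ell}(x).$$
By (6), the right side has expectation $O(\ell^2)$. By (5), the Lebesgue mean of $S\circ T^\ell$ is $1+O(N^{-10})$ times the Gauss mean of $S$. Lemma 1 is proven.

Let $S(m,n;q)=\sum_{p\bar p\equiv1\,(q)}e^{2\pi i(mp+n\bar p)/q}$ be the Kloosterman sum. For real $q>0$, put
$$g_{m,n}(q)=\int_1^2\!\!\int_1^2G\Big(\frac M{q^2\xi\eta}\Big)\cos(2\pi m\xi)\cos(2\pi n\eta)\,d\xi\,d\eta.$$
Write $v=M/q^2$. Integrating by parts twice in each variable with nonzero frequency gives
$$g_{m,n}(q)\ll(1+|m|)^{-2}(1+|n|)^{-2}v^2e^{-v/5}.\tag9$$

**Lemma 2.** *For $N\ge2$,*
$$R(N)=2\sum_{m,n\in\mathbb Z}\ \sum_{q\ge1}S(m,n;q)g_{m,n}(q)+O(1).\tag{10}$$

*Proof.* Let $p'/q'$ and $p/q$ be the last two convergents of a nonempty word $w$. Its cylinder has endpoints $p/q$ and $(p+p')/(q+q')$. Since $pq'-p'q=\pm1$,
$$\mu(w)\log2=\Big|\log\Big(1\mp\frac1{n_w}\Big)\Big|,\qquad n_w=(q+p)(q+q')=q^2\Big(1+\frac pq\Big)\Big(1+\frac{q'}q\Big).$$
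By the mean value theorem, $G(N\mu(w))-G(M/n_w)\ll q^{-2}v^2e^{-v/5}$. At most $2q$ words have denominator $q$, so the sum of these errors is $O(1)$. The empty word and the terms with $q=1$ also contribute $O(1)$.

For $q\ge2$, each reduced fraction $p/q\in(0,1)$ has two expansions, one of each parity. Their values of $q'$ are the residues of $\bar p$ and $-\bar p$ in $(0,q)$. For $a,b\in[0,1]$, put
$$U_q(a,b)=\sum_{\xi\in\{1+a,\,2-a\}}\ \sum_{\eta\in\{1+b,\,2-b\}}G\Big(\frac M{q^2\xi\eta}\Big),$$
where each sum has two terms. Using the symmetry $p\mapsto q-p$, we find that the sum of $G(M/n_w)$ over words of denominator $q$ is $\frac12\sum_pU_q(p/q,\bar p/q)$.

The function $U_q$ is continuous on the torus, and its Fourier coefficients are $4g_{m,n}(q)$. Expanding it gives (10), and the sums converge absolutely by (9). Lemma 2 is proven.

We now recall Kuznetsov's formula [16, Theorems 2.3 and 2.5]. Put $\tau_r(m)=\sum_{ab=m}(a/b)^{ir}$. Let $\epsilon_j^+=1$, and let $\epsilon_j^-$ be $1$ for even $j$ and $-1$ for odd $j$. For $m,n\ge1$ and an even function $F$, write
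$$\langle F\rangle^\pm=\sum_j\epsilon_j^\pm\alpha_j\lambda_j(m)\lambda_j(n)F(t_j)+\frac1\pi\int_{\mathbb R}\frac{\tau_r(m)\tau_r(n)}{|\zeta(1+2ir)|^2}F(r)\,dr.$$
Denote the Bessel functions $J_\nu$ and $I_\nu$ by $J_\nu^+$ and $J^-_\nu$. Suppose that $\varphi$ is smooth on $[0,\infty)$, is $O(y^3)$ at $0$, and decays rapidly together with its derivatives. Then
$$\sum_{q\ge1}\frac{S(m,\pm n;q)}q\varphi\Big(\frac{4\pi\sqrt{mn}}q\Big)=\langle\varphi^\pm\rangle^\pm+\mathcal H^\pm,\tag{11}$$
where
$$\varphi^\pm(r)=\frac{\pi i}{2\sinh\pi r}\int_0^\infty\big(J^\pm_{2ir}(y)-J^\pm_{-2ir}(y)\big)\varphi(y)\frac{dy}y.$$
Here $\mathcal H^-=0$, while $\mathcal H^+$ comes from holomorphic cusp forms. Deligne's bound and Petersson's formula give
$$\mathcal H^+\ll d(m)d(n)\sum_{l\ge11,\ l\ \rm odd}l\,\Big|\int_0^\infty J_l(y)\varphi(y)\frac{dy}y\Big|.$$

**Lemma 3.** *Formula (4) holds for $N\ge2$ and every $\varepsilon>0$.*

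*Proof.* We begin with the terms of (10) in which $mn=0$. Mellin inversion gives
$$g_{m,n}(q)=\frac1{2\pi i}\int_{(3/2)}\Gamma(2-s)M^sq^{-2s}f_m(s)f_n(s)\,ds.$$
The series $\sum_qS(m,0;q)q^{-2s}$ equals $\zeta(2s-1)/\zeta(2s)$ for $m=0$, and $\sigma_{1-2s}(|m|)/\zeta(2s)$ otherwise. Move the contour to $\operatorname{Re}s=\frac12$. Since $f_0(1)=\log2$, the pole at $s=1$ has residue $6M(\log2)^2/\pi^2=N/h$. These terms therefore contribute
$$\frac Nh+\frac1{2\pi i}\int_{(1/2)}\frac{2f_0(s)^2\zeta(2s-1)+8f_0(s)B(s)}{\zeta(2s)}\Gamma(2-s)M^s\,ds.\tag{12}$$

The remaining terms equal
$$4\sum_{m,n\ge1}\sum_\pm\sum_qS(m,\pm n;q)g_{m,n}(q).$$
By (9) and $|S(m,\pm n;q)|\le q$, those with $mn>M$ contribute $O(M\sum_{mn>M}(mn)^{-2})=O(\log M)$.

Suppose then that $a=mn/M\le1$. Apply (11) to $\varphi(y)=q\,g_{m,n}(q)$, where $q=4\pi\sqrt{mn}/y$. This function is an average of multiples of $y^3e^{-cy^2}$, with $c$ in a compact subset of $(0,\infty)$. It is thus admissible, and we may integrate the Bessel series
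$$J^\pm_{2z}(y)=\sum_{k\ge0}\frac{(\mp1)^k(y/2)^{2z+2k}}{k!\,\Gamma(1+k+2z)}$$
term by term. Substituting $(y/2)^2=4\pi^2av$ gives, for $\operatorname{Re}z\ge0$,
$$\int_0^\infty\varphi(y)(y/2)^{2z}\frac{dy}y=\tfrac12\sqrt M\,(4\pi^2a)^z\,\Gamma(\tfrac32+z)f_m(\tfrac12-z)f_n(\tfrac12-z).\tag{13}$$

For $z=\pm ir$ or $z=l/2$, we have
$$\left|\frac{\Gamma(\frac32+k+z)}{\Gamma(1+k+2z)}\right|\le\Big(\frac32\Big)^k\left|\frac{\Gamma(\frac32+z)}{\Gamma(1+2z)}\right|.$$
By (2), (13) and Stirling's formula, the terms with $k\ge1$ therefore contribute $O(\sqrt M\,a(mn)^{-2}|r|^{-1}e^{-|r|})$ to $\varphi^\pm(r)$. For $z=l/2$, the last gamma quotient decays faster than any exponential in $l$, and every term contains a factor $a$. Hence $\mathcal H^+\ll\sqrt M\,a(mn)^{-2}d(m)d(n)$.

To evaluate the terms with $k=0$, put $s=\frac12+ir$ and use
$$\sinh\pi r=i\cos\pi s,\qquad\chi(2-2s)=-\frac{\pi(2\pi)^{1-2s}}{\cos(\pi s)\,\Gamma(2-2s)}.$$
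For both signs, these terms contribute $\psi(s)+\psi(1-s)$ to $\varphi^\pm(r)$, where
$$\psi(s)=\tfrac14\chi(2-2s)\Gamma(2-s)M^s(mn)^{1/2-s}f_m(s)f_n(s).$$

We now sum over $m$ and $n$, using (3) and $|\zeta(1+2ir)|^{-2}\ll r^2$. The errors total
$$O\Big(M^{-1/2}\sum_{mn\le M}d(m)d(n)(mn)^{-1/2}\Big)=O(M^\varepsilon).$$
Extending the main terms to all $m,n\ge1$ costs
$$O\Big(M^{1/2}\sum_{mn>M}d(m)d(n)(mn)^{-3/2}\Big)=O(M^\varepsilon).$$

When the two signs are added, the odd forms cancel, and the even forms give the series in (4). For the continuous spectrum, use $\tau_r(m)m^{1/2-s}=\sigma_{1-2s}(m)$ and $\zeta(2-2s)=\chi(2-2s)\zeta(2s-1)$. Its contribution is
$$\frac1{2\pi i}\int_{(1/2)}\frac{8B(s)^2}{\zeta(2s)\zeta(2s-1)}\Gamma(2-s)M^s\,ds.$$
Added to (12), this completes the square in $Z(s)$. Lemma 3 is proven, and with it Theorem 1.

## 2. Nonvanishing of the oscillating term

The numbers $A_j$ are complex, and the eigenvalues $t_j$ are not known to be simple. It would therefore not be enough to find one nonzero $A_j$. We show instead that, on average, $A_j$ is a phase depending only on $t_j$, multiplied by the real number
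$$P_j=\sum_{H/4\pi<m\le H/2\pi}\frac{\lambda_j(m)}{\sqrt m}.$$
Let $\mathcal J$ be the set of even $j$ with $|t_j-H|\le\sqrt H$. Lemmas 5 and 6 below give
$$\sum_{j\in\mathcal J}\alpha_jP_j^2\gg\frac{H^{3/2}}{\log H},\qquad\sum_{j\in\mathcal J}\alpha_j\big|A_j-\tfrac12\chi(s_j)P_j\big|^2\ll H^{1+\varepsilon}.\tag{14}$$

*Proof of Theorem 2.* For real $P$ and complex $D$, we have $\operatorname{Re}(P+D)^2\ge\frac12P^2-3|D|^2$. Since $|\chi(s_j)|=1$, (14) implies that for large $H$,
$$\operatorname{Re}\sum_{j\in\mathcal J}\alpha_j\chi(s_j)^{-2}A_j^2>0.$$
Grouping equal values of $t_j$, we find a $t$ for which the sum of $\alpha_jA_j^2$ over even $j$ with $t_j=t$ is nonzero. The remaining factors of $c_j$ are nonzero and depend only on $t_j$. This proves the first assertion.

Thus $\Psi$ is a uniformly almost periodic function which has mean zero and is not identically zero. Its upper limit at infinity is therefore positive, and its lower limit is negative. It is uniformly continuous, so the same holds along $u=\log N$. The second assertion now follows from (1).

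To prove (14), put $\Delta=\sqrt H/\log H$ and
$$F(r)=e^{-(r-H)^2/\Delta^2}+e^{-(r+H)^2/\Delta^2},\qquad\Lambda=\frac1{\pi^2}\int_{\mathbb R}r\tanh(\pi r)F(r)\,dr\asymp H\Delta.$$
The other direction of Kuznetsov's formula [16, Theorems 2.2 and 2.4] states that
$$\langle F\rangle^++\langle F\rangle^-=\delta_{mn}\Lambda+\sum_\pm\sum_{q\ge1}\frac{S(m,\pm n;q)}qF_\pm\Big(\frac{4\pi\sqrt{mn}}q\Big),\tag{15}$$
where
$$F_\pm(y)=\frac{2i}\pi\int_{\mathbb R}\frac{rJ^\pm_{2ir}(y)}{\cosh\pi r}F(r)\,dr.$$
Only even forms occur on the left of (15). We call a quantity *negligible* if it is $O(H^{-A})$ for every $A$.

**Lemma 4.** *If $4\pi\sqrt{mn}\le1.7H$, then the sum of Kloosterman sums in (15) is $O(H^{-10})$.*

*Proof.* Moving the contour to $\operatorname{Im}r=-\frac38$ gives $F_\pm(y)\ll y^{3/4}H^2$ for $y\le1$. By Weil's bound $|S(m,\pm n;q)|\le d(q)(m,n,q)^{1/2}q^{1/2}$, the terms with $q>H^{100}$ contribute $O(H^{-10})$. It now suffices to show that $F_\pm(y)$ is negligible, uniformly for $0<y\le1.7H$.

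The standard integral representations of the Bessel functions give
$$F_+(y)=\frac2{\pi^2}\int_{\mathbb R}\cos(y\cosh v)\Theta(v)\,dv,\qquad F_-(y)=\frac2{\pi^2}\int_{\mathbb R}\cos(y\sinh v)\Theta(v)\,dv,$$
where $\Theta(v)=\int r\tanh(\pi r)F(r)e^{2irv}\,dr$.

Replace $\tanh\pi r$ by $1$ in the first Gaussian and by $-1$ in the second. This changes the integrand defining $\Theta$ by a function whose first two derivatives, like the function itself, have negligible $L^1$ norm. So, up to an error of negligible $L^1$ norm,
$$\Theta(v)=2\sqrt\pi\,\Delta\,e^{-\Delta^2v^2}\operatorname{Re}\big[(H+i\Delta^2v)e^{2iHv}\big].$$

The range $|v|>\frac14$ makes a negligible contribution, so we insert a smooth cutoff to $|v|\le\frac12$. There the phases $2Hv\pm y\cosh v$ and $2Hv\pm y\sinh v$ have derivative at least $(2-1.7\cosh\frac12)H>H/20$. Their higher derivatives are $O(H)$. Each integration by parts therefore gains a factor $O(\Delta/H)$. Lemma 4 is proven.

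**Lemma 5.** *The first estimate in (14) holds for all large $H$.*

*Proof.* Fix a smooth function $\omega\ge0$, not identically zero, supported in $(1/4\pi,1/3\pi)$. Put
$$Q_j=\sum_n\lambda_j(n)n^{-1/2}\omega(n/H).$$
Let $P(r)$ and $Q(r)$ be the sums $P_j$ and $Q_j$ with $\tau_r$ in place of $\lambda_j$. Every pair $(m,n)$ occurring in $P_jQ_j$ or $Q_j^2$ satisfies $4\pi\sqrt{mn}\le4H/\sqrt6<1.7H$. By (15) and Lemma 4,
$$2\sum_{j\ \rm even}\alpha_jF(t_j)P_jQ_j+\frac2\pi\int_{\mathbb R}\frac{P(r)Q(r)}{|\zeta(1+2ir)|^2}F(r)\,dr=\Lambda\sum_n\frac{\omega(n/H)}n+O(1).\tag{16}$$
The right side is $\gg H\Delta$.

Trivially, $P(r),Q(r)\ll H^{1/2+\varepsilon}$. We need a better bound for $Q(r)$ when $|r|\asymp H$. If $\tilde\omega$ is the Mellin transform of $\omega$, then
$$Q(r)=\frac1{2\pi i}\int_{(1)}\zeta(\tfrac12+z+ir)\zeta(\tfrac12+z-ir)\tilde\omega(z)H^z\,dz.$$
Move the contour to $\operatorname{Re}z=0$. The residues at $z=\frac12\pm ir$ are negligible. Weyl's bound $\zeta(\frac12+it)\ll(1+|t|)^{1/6+\varepsilon}$ then gives $Q(r)\ll H^{1/3+\varepsilon}$. Since $1/\zeta(1+2ir)\ll\log(2+|r|)$, the integral in (16) is $O(\Delta H^{5/6+\varepsilon})$. Hence
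$$\sum_{j\ \rm even}\alpha_jF(t_j)P_jQ_j\gg H\Delta.$$

In the analogue of (16) for $Q_j^2$, the integral is nonnegative, so $\sum_{j\ \rm even}\alpha_jF(t_j)Q_j^2\ll H\Delta$. The Cauchy–Schwarz inequality now gives $\sum_{j\ \rm even}\alpha_jF(t_j)P_j^2\gg H\Delta$. Finally, $F\le2$, and the terms outside $\mathcal J$ have a negligible sum by (3). Lemma 5 is proven.

**Lemma 6.** *The second estimate in (14) holds for all large $H$.*

*Proof.* We use Jutila's spectral large sieve [12] on an interval of bounded length. For $t\asymp H$ and arbitrary complex numbers $b_m$, it states that
$$\sum_{|t_j-t|\le1}\alpha_j\Big|\sum_{m\le X}b_m\lambda_j(m)\Big|^2\ll(H+X)(HX)^\varepsilon\sum_{m\le X}|b_m|^2.\tag{17}$$

Let $\mathcal R$ be the rectangle of points $s=\sigma+it$ with $|\sigma-\frac12|\le1/\log H$ and $|t-H|\le2\sqrt H$. For $s\in\mathcal R$, put
$$e_m(s)=\int_m^{2m}y^{-s}\cos(2\pi y)\,dy-\tfrac12\chi(s)\mathbf 1_{\{H/4\pi<m\le H/2\pi\}},\qquad D_j(s)=\sum_{m\ge1}\frac{\lambda_j(m)}{\sqrt m}e_m(s).$$
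By (2) and (3), $D_j$ is holomorphic. The substitution $y=m\xi$ shows that
$$D_j(s_j)=A_j-\tfrac12\chi(s_j)P_j.$$

Recall that $\int_0^\infty y^{-s}\cos(2\pi y)\,dy=\frac12\chi(s)$, which is $O(1)$ on $\mathcal R$. We claim that for $0<Y\le2H$,
$$\int_Y^\infty y^{-s}\cos(2\pi y)\,dy=\tfrac12\chi(s)\mathbf 1_{\{Y\le H/2\pi\}}+O\Big(\frac{\sqrt H}{\sqrt H+|2\pi Y-H|}\Big).\tag{18}$$
Write the cosine as a sum of two exponentials. The quotient of the amplitude by the derivative of the phase is $y^{1-\sigma}/(\pm2\pi y-t)$. For the minus sign, it is $O(H^{-1/2})$ and has one turning point. For the plus sign, it is monotone on each side of $t/2\pi$.

Apply the first derivative test [21, Lemma 4.3] on $(0,Y)$ if $2\pi Y\le H-4\sqrt H$, and on $(Y,\infty)$ if $2\pi Y\ge H+4\sqrt H$. This proves (18) in those two ranges. The intervening interval has length $O(\sqrt H)$, and the integrand there is $O(H^{-1/2})$. So (18) holds in that range too.

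Taking $Y=m$ and $Y=2m$ in (18), and subtracting, we obtain
$$\sum_{m\le H}\frac{|e_m(s)|^2}m\ll H^{-1/2}.$$
For $m>H$, integration by parts and the first derivative test give
$$e_m(s)=\frac s{2\pi}\int_m^{2m}y^{-s-1}\sin(2\pi y)\,dy\ll Hm^{-1-\sigma}.$$

Apply (17) to the range $m\le H$ and to each block $2^kH<m\le2^{k+1}H$, $k\ge0$. The resulting bounds are $O(H^{1/2+\varepsilon})$ and $O(2^{-k}H^\varepsilon)$ respectively. By Minkowski's inequality,
$$\sum_{|t_j-t|\le1}\alpha_j|D_j(s)|^2\ll H^{1/2+\varepsilon}\qquad(s=\sigma+it\in\mathcal R).\tag{19}$$

Finally, $|D_j(s_j)|^2$ is at most the mean of $|D_j|^2$ over the disc with centre $s_j$ and radius $1/\log H$. For $j\in\mathcal J$, this disc lies in $\mathcal R$. Summing over $j$ and using (19),
$$\sum_{j\in\mathcal J}\alpha_j|D_j(s_j)|^2\ll(\log H)^2\,{\rm area}(\mathcal R)\,H^{1/2+\varepsilon}\ll H^{1+2\varepsilon}.$$
Lemma 6 is proven, and with it Theorem 2.

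## 3. Application to the regression estimator

For an integer $b\ge2$, let
$$\beta_N=\frac{\hat L^{bN}-\hat L^N}{\log b}.$$
The averaged experiment in [19] used three sample sizes, $N$, $10N$ and $100N$. The least squares slope through these three points is $\beta_N$ with $b=100$.

**Corollary.** *For Gauss or Lebesgue measure and each fixed $b\ge2$, the sequence $\sqrt N(\mathbf E\beta_N-1/h)$ is bounded, with positive upper limit and negative lower limit.*

*Proof.* By (1), this sequence equals
$$\frac1{\log b}\operatorname{Re}\sum_{j\ \rm even}c_j\big(b^{-1/2+it_j}-1\big)N^{it_j}+o(1).$$
None of the factors $b^{-1/2+it_j}-1$ vanishes. The last step in the proof of Theorem 2 therefore applies. The corollary is proven.

Thus $\hat L^N/\log N$ estimates $1/h$ with a bias of $C/\log N$ to first order, and regression reduces the bias to order $N^{-1/2}$. No choice of $b$ improves this exponent. These statements concern expectations; we do not treat the fluctuations of a single sample.

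The oscillation is far too small to have been seen in [19]. The smallest even spectral parameter is $13.7797\ldots$, and already for this value $|\Gamma(1-s_j)|$ is about $10^{-9}$.

Lemma 2 also shows why independent uniform numbers behave differently. A Lebesgue cylinder has length $1/(q(q+q'))$, which does not depend on $p$. In that model all Fourier modes with $m\ne0$ vanish, so only Ramanujan sums remain and no cusp form appears. The suffixes of one expansion become Gauss distributed, even when $x$ is uniform. It is the Gauss density which supplies the factor $1+p/q$, and with it the Maass forms.

## 4. Conjectures and problems

We conjecture that $A_j\ne0$ for every even $j$. Theorem 2 gives infinitely many frequencies, but does not show that any specified form contributes.

We have not proved a converse to the statement about the Riemann hypothesis in Theorem 1. One would need to exclude cancellation of a zero of $\zeta(2s)$ by the numerator of $Z(s)$. A zero-free half-plane $\operatorname{Re}s>\frac78$ has been announced in [17]. It would make the remainder in (1) $O(N^{-9/16+\varepsilon})$; nothing above depends on it.

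The odd forms cancel because the two expansions of each rational enter with the same sign. We expect them to govern the mean of $N^{-1}\sum_{i<N}(-1)^{L_i^N}$, where the signs are opposite. The corresponding function on the torus is discontinuous, so (9) fails and a further argument is needed.
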